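# Limits of Short-Step Barrier Decomposition for Stochastic Quadratic Programs with Smooth Recourse

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ariyawansa and Zhu [1] base their decomposition algorithms for stochastic quadratic programs on a self-concordant family whose parameter is proportional to the number $K$ of scenarios. We ask how far this parameter can be lowered by an arbitrary rule that smooths each scenario from its own data and probability, and keeps constant any scenario not linked to the first stage. We treat problems with no first-stage constraints, first-stage Hessian $C\succ0$, and recourse Hessians at most $D$. If $\kappa_1\ge\dots\ge\kappa_n$ are the eigenvalues of $C^{-1}D$, every rule has worst-case parameter $\Omega(\Theta)$, where
$$\Theta=\min\{1,\kappa_1\}\sum_{i=1}^n\min\{\kappa_i^3,\ \kappa_i,\ K\}.$$
We construct a rule, defined by integrals, with parameter $O((1+\ln K)^2\Theta)$. The logarithm disappears if $K=1$, if $D\preceq C$, or if the nonzero eigenvalues are equal. In particular, for $D=\kappa C$ the optimal parameter has order $n\min\{\kappa^4,\kappa,K\}$. Corresponding bounds hold for short-step algorithms with a fixed reduction factor.

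**AMS Subject Classifications:** 90C15, 90C20, 90C51, 90C60

**Keywords:** Stochastic Programming, Quadratic Programming, Self-Concordance, Decomposition, Lower Bounds

## 1 Introduction

For $v\in\mathbb R^n$, let $|v|$ be the Euclidean norm and $v_+$ the componentwise positive part. For $B\succ0$ put $|v|_B:=(v^TBv)^{1/2}$. The $L^q$ norm of a random variable is $\|\cdot\|_q$. We write $a\lesssim b$, or $b\gtrsim a$, if $a$ is at most an absolute constant times $b$.

A two-stage stochastic quadratic program (SQP) with $K$ scenarios is the problem
$$\text{minimize}\quad f(x):=\tfrac12x^TCx+c^Tx+\sum_{k=1}^Kp_kQ^{(k)}(x),\qquad x\in\mathbb R^n. \tag{1}$$
Here $C\succ0$, the $p_k>0$ are probabilities, and $Q^{(k)}(x)$ is the optimal value of
$$\text{minimize}\quad \tfrac12y^TH^{(k)}y+(d^{(k)})^Ty\quad\text{subject to}\quad T^{(k)}x+W^{(k)}y\ge h^{(k)}, \tag{2}$$
with $H^{(k)}\succ0$ and $W^{(k)}\in\mathbb R^{m_2\times n_2}$. We omit first-stage constraints in order to isolate the cost of the recourse.

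Barrier decomposition replaces each $Q^{(k)}$ by a smooth function $\rho_k(\mu,\cdot)$, computed from scenario $k$ alone. If the smoothed objectives form a self-concordant family [14] with parameter $\theta$, then $O(\sqrt{1+\theta}\,\ln(\mu^0/\epsilon))$ short steps reduce $\mu$ from $\mu^0$ to $\epsilon$.

Zhao [19] and Cho [7] use the logarithmic barrier, and the scenarios then contribute $Km_2$ to $\theta$. Ariyawansa and Zhu [1, Theorem 5] use the volumetric barrier and state a contribution of order $Kn_2c_2$, with barrier weight $c_2=225m_2^{3/2}$. Chen and Mehrotra [5] obtain a parameter that is additive over scenarios for general self-concordant barriers. Mehrotra and Özevin [11] remove the dependence on $K$ under a probabilistic assumption.

The worst-case bounds just listed gain nothing from the quadratic terms. In [1, Corollary 1], the matrix $C$ enters only through the fact that it does no harm. Our purpose is to find out how much it can help, over all ways of smoothing a single scenario.

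Suppose that $\nabla^2Q^{(k)}\preceq D$ for all $k$. Let $\kappa_1\ge\dots\ge\kappa_n\ge0$ be the eigenvalues of $C^{-1}D$, and put
$$\lambda_i:=\min\{1,\kappa_i\},\qquad \Theta:=\lambda_1\sum_{i=1}^n\min\{\kappa_i^3,\kappa_i,K\}, \tag{3}$$
$$\Lambda:=\max\big(\{1\}\cup\{\kappa_i:\kappa_i<\min\{K,\kappa_1\}\}\big),\qquad \ell:=1+\ln\Lambda\le1+\ln K. \tag{4}$$
We prove that the best worst-case parameter $\theta^*$ of a decomposition scheme (Definitions 1 and 2) satisfies
$$\Theta\lesssim\theta^*\lesssim\ell^2\Theta .$$
For $D=\kappa C$ we have $\ell=1$, and there are three regimes.

| Curvature ratio | $\kappa\le1$ | $1\le\kappa\le K$ | $\kappa\ge K$ |
|---|---|---|---|
| Order of $\theta^*$ | $n\kappa^4$ | $n\kappa$ | $nK$ |

Thus no choice of second-stage barrier removes the product of $K$ and the dimension in general, while sufficient first-stage curvature does. For square nonsingular recourse matrices, equal probabilities and a scalar curvature bound, the volumetric barrier of [1] attains the optimal order once its weight is changed to $c_2=\min\{\kappa^3,\kappa,K\}$.

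The closest lower bounds we know concern a barrier for a single set: polyhedra [14, Proposition 2.3.6], $\ell_p$ balls [3], and cones [15]. They do not address general self-concordant families or the cost of decomposition.

We use several existing ideas. Our construction combines the log-Laplace transform behind the entropic barrier [4, 6] with Gaussian smoothing [8]. Zhang and Xiao [18] use a quadratic regularizer to make an average of losses self-concordant. The function $|x_+|^2$ is a classical obstacle to smooth approximation in Hilbert space; see [17] and the related work [12]. We also use Lindeberg's replacement argument; see [10] for self-concordance in a universality proof.

Decomposition schemes are defined in §2, where we also construct one. The bounds on the parameter are proved in §3. The algorithms are stated in §4 and analyzed in §5.

## 2 Decomposition Schemes for SQPs

### 2.1 Formulation

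Fix $C\succ0$, a nonzero $D\succeq0$, and $K\ge1$. We consider all SQPs, with any $n_2$ and $m_2$, that satisfy the following condition.

**Assumption 1.** Each $Q^{(k)}$ is finite on $\mathbb R^n$, and $\frac12x^TDx-Q^{(k)}(x)$ is convex.

Equivalently, $Q^{(k)}$ has a Lipschitz gradient and $0\preceq\nabla^2Q^{(k)}\preceq D$ almost everywhere. For example, suppose that only $h$ and $d$ are random and that $W$ has full row rank. Then quadratic programming duality gives Assumption 1 with $D=T^T(WH^{-1}W^T)^{-1}T$.

**Definition 1.** A *decomposition scheme* assigns to the data $(H,d,T,W,h)$ and the probability $p$ of a scenario a real function $\rho(\mu,x)$ on $(0,\infty)\times\mathbb R^n$. This function must be independent of $x$ when $T=0$. If $\rho_k$ is the function assigned to scenario $k$, the smoothed objective is
$$\eta(\mu,x):=\tfrac12x^TCx+c^Tx+\sum_{k=1}^Kp_k\rho_k(\mu,x). \tag{5}$$

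The rule may depend on $C$, $D$ and $K$. The functions $\rho_k$ need not be convex or come from a barrier. The constructions in [1, 7, 11, 19] have this form.

All our definitions are invariant under linear changes of $x$. In the proofs we therefore take
$$C=I,\qquad D=\operatorname{diag}(\kappa_1,\dots,\kappa_n).$$

### 2.2 A scheme adapted to the curvature

Fix a scenario with recourse function $Q$ and probability $p$. Coordinates with $\kappa_i=0$ contribute only a linear term to $Q$, which we leave unchanged. For the construction we may thus assume $D\succ0$.

Write $x=(x',x'')$, where $x'\in\mathbb R^m$ consists of the coordinates with $\kappa_i>\Lambda$. Split $D$ into $D'$ and $D''$ accordingly. Put
$$L:=\operatorname{diag}(\lambda_{m+1},\dots,\lambda_n),\qquad \sigma:=\sum_{i>m}\lambda_i^2\kappa_i,$$
$$\tau_*:=\min\{K,\max\{1,\kappa_1\}\},\qquad \tau:=\min\{\max\{K,1/p\},\max\{1,\kappa_1\}\}.$$
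Let $\tau_k$ be the value of $\tau$ for scenario $k$. The $i$th summand in (3) equals $\tau_*$ for $i\le m$ and $\lambda_i^2\kappa_i$ for $i>m$. Hence
$$\Lambda\le\tau_*\le\tau_k,\qquad \sum_kp_k\tau_k\le2\tau_*,\qquad \Theta=\lambda_1(m\tau_*+\sigma). \tag{6}$$

For $u\in\mathbb R^m$ define
$$\Gamma(u,x''):=\inf_z\{Q(z,x'')-u^Tz\}.$$
This function is convex in $x''$ and never equals $+\infty$. So for each $u$ it is either finite everywhere or identically $-\infty$. Let $U$ be the nonempty convex set of those $u$ for which it is finite.

With $\zeta$ a standard Gaussian vector, $r\in\mathbb R$ and $t>0$, set
$$\Phi(u;x,r):=u^Tx'+\mathbb E\,\Gamma(u,x''+rL\zeta),\qquad R(t,x,r):=t\ln\int_Ue^{\Phi(u;x,r)/t}\,du,$$
$$\rho(\mu,x):=R(\tau\mu,x,\sqrt\mu). \tag{7}$$
The integral uses Lebesgue measure on the affine hull of $U$, and means evaluation if $U$ is a point. If $T=0$, then $U=\{0\}$ and $\rho=Q$ is constant. So (7) is a decomposition scheme.

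We write $\langle\cdot\rangle$ for expectation under the density on $U$ proportional to $e^{\Phi/t}$. We need three known facts.

**Theorem 1.**

(a) (Prékopa [16]) *Marginals of log-concave functions are log-concave.*

(b) (Borell [2]) *A centered log-concave real random variable $Z$ satisfies $\|Z\|_q\lesssim q\|Z\|_2$ for $q\ge2$.*

(c) (Nguyen, Wang; see [9] and [6, Theorem 3]) *Under a log-concave probability density proportional to $e^{-V}$ on $\mathbb R^m$, the variance of $V$ is at most $m$.*

**Lemma 1.**

(a) *$\Phi$ is convex in $(x,r)$, and $\Phi-\frac12x^TDx-\frac12\sigma r^2$ is concave in $(u,x,r)$.*

(b) *$R$ is finite. For $t,r>0$ it is smooth and may be differentiated under the integral. Moreover, $\rho(\mu,x)\to Q(x)$ as $\mu\to0$.*

(c) *We have $\nabla^2_{xx}\rho\preceq D$. For $r>0$ and a direction $v=(\xi,b)$ in $(x,r)$-space, the variable $Y:=(\partial_v\Phi-\langle\partial_v\Phi\rangle)/\sqrt t$ satisfies*
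$$\langle e^{sY}\rangle\le\exp\big(\tfrac12s^2(\xi^TD\xi+\sigma b^2)\big)\qquad(s\in\mathbb R).$$

*Proof.* (a) Convexity is inherited from $\Gamma(u,\cdot)$. Write $Q=\frac12x^TDx-P$ with $P$ convex. The substitution $z=w+(D')^{-1}u$ gives
$$\Phi(u;x,0)-\tfrac12x^TDx=\inf_w\big\{\tfrac12w^TD'w-P(w+(D')^{-1}u,x'')\big\}-\tfrac12|x'-(D')^{-1}u|_{D'}^2 .$$
The right side is concave in $(u,x)$. Now replace $x''$ by $x''+rL\zeta$ and take expectations, using $\mathbb E\,\zeta^TLD''L\zeta=\sigma$.

(b) Choosing $z=x'+u/|u|$ in the definition of $\Gamma$ shows that $\Phi\le-|u|+O(1)$, locally uniformly in $(x,r)$. So the integrals converge for every $t>0$.

By (a), $0\preceq\nabla^2\Gamma(u,\cdot)\preceq D''$ almost everywhere. For $r>0$, the derivatives of $\Phi$ in $(x,r)$ of order at least two are therefore locally bounded, uniformly in $u$. Powers of first derivatives are dominated using convexity:
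$$e^{(\Phi+|\partial_v\Phi|)/t}\le e^{\Phi(u;(x,r)+v)/t}+e^{\Phi(u;(x,r)-v)/t}.$$
Powers of $\Phi$ are dominated by changing $t$. This justifies differentiation under the integral.

Finally, $0\le\Phi(u;x,r)-\Phi(u;x,0)\le\frac12\sigma r^2$. By conjugate duality, the supremum of $\Phi(\cdot\,;x,0)$ is $Q(x)$. By concavity, this is also its essential supremum. The limit follows because the $L^{1/t}$ norm of a bounded integrable function tends to its $L^\infty$ norm as $t\to0$.

(c) By (a) and Theorem 1(a), the function $R-\frac12x^TDx-\frac12\sigma r^2$ is concave in $(x,r)$. This gives the Hessian bound. Using convexity of $\Phi$ first and this concavity second, we get
$$t\ln\langle e^{s\,\partial_v\Phi/\sqrt t}\rangle\le R(t,(x,r)+s\sqrt t\,v)-R(t,x,r)\le s\sqrt t\,\langle\partial_v\Phi\rangle+\tfrac12s^2t(\xi^TD\xi+\sigma b^2).\qquad\square$$

### 2.3 Expressions for the derivatives

Fix a direction $\xi$ with $|\xi|\le1$. Let $\Phi_1,\Phi_2,\Phi_3$ be the first three derivatives of $\Phi$ along $\xi$. Put $t=\tau\mu$, $r=\sqrt\mu$ and $Z:=(\Phi_1-\langle\Phi_1\rangle)/\sqrt t$. From now on $\nabla$ acts on $x$.

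Differentiating (7) gives $\nabla\rho[\xi]=\langle\Phi_1\rangle$ and
$$a:=\nabla^2\rho[\xi,\xi]=\langle Z^2+\Phi_2\rangle, \tag{8}$$
$$\nabla^3\rho[\xi,\xi,\xi]=\langle\Phi_3\rangle+t^{-1/2}\langle Z^3+3Z\Phi_2\rangle, \tag{9}$$
$$\mu\,\partial_\mu\nabla\rho[\xi]=\frac r2\langle\partial_r\Phi_1\rangle+\sqrt t\,\Big\langle Z\Big(\frac r{2t}\partial_r\Phi-\frac\Phi t\Big)\Big\rangle. \tag{10}$$
Here $0\le\Phi_2\le\Lambda$ and $0\le a\le\kappa_1$.

## 3 Characteristics of $\eta$: the Best Self-Concordant Family

### 3.1 Self-concordance

**Definition 2.** A scheme is *admissible* if, for every SQP satisfying Assumption 1:

(i) $\eta(\mu,\cdot)$ is convex and $C^3$, $\nabla\eta$ is $C^1$ in $(\mu,x)$, and
$$|\nabla^3\eta[\xi,\xi,\xi]|\le2\mu^{-1/2}(\nabla^2\eta[\xi,\xi])^{3/2}\quad\text{for all }\mu,x,\xi;$$

(ii) $\eta(\mu,x)\to f(x)$ as $\mu\to0$, for every $x$.

It has *parameter $\theta$* on a given SQP if
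$$|\partial_\mu\nabla\eta[\xi]|\le\big(\theta\,\nabla^2\eta[\xi,\xi]/\mu\big)^{1/2}\quad\text{for all }\mu,x,\xi. \tag{11}$$

Condition (i) and inequality (11) are those of [1, Corollary 1 and Lemma 3]. The definition of a family in [14] also bounds $\partial_\mu\nabla^2\eta$. We drop that requirement. This strengthens our lower bound, and §5.1 shows that short steps do not need it.

**Lemma 2.** *For the scheme (7) and $|\xi|\le1$,*
$$|\nabla^3\rho[\xi,\xi,\xi]|\lesssim\ell\,\mu^{-1/2}(1+a)\sqrt{1+a/\tau}.$$

*Proof.* Let $V\ge0$ be a random variable with $\|V\|_2\lesssim\Lambda(1+\mathbb EV)$. Since $\Lambda^{1/\ell}\le e$, Hölder's inequality gives, for any $X$,
$$\mathbb E|X|V\le\|X\|_{2\ell}\|V\|_1^{1-1/\ell}\|V\|_2^{1/\ell}\lesssim\|X\|_{2\ell}(1+\mathbb EV). \tag{12}$$
We bound the two terms of (9) in turn.

*The first term.* Fix $u$, and let $N:=\nabla^2\Gamma(u,x''+rL\zeta)$. By Gaussian integration by parts, $r$ times the third derivative of $\Phi$ in $x''$ is the symmetric trilinear form
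$$\mathcal T[v_1,v_2,v_3]=\mathbb E\,(v_1^TNv_2)(\zeta^TL^{-1}v_3).$$
Write $g:=\xi''=g_1+g_2$, where $g_1$ is supported on the coordinates with $\kappa_i>1$ and $g_2$ on the others. By symmetry,
$$r\Phi_3=\mathcal T[g,g,g_1]+\mathcal T[g,g_2,g_1]+\mathcal T[g_2,g_2,g_1]+\mathcal T[g_2,g_2,g_2].$$
We have $L^{-1}g_1=g_1$, $g_2^TNg_2\le1$, $g^TNg\le\Lambda$ and $\mathbb E\,g^TNg=\Phi_2$. In absolute value, the first summand is $\lesssim\ell(1+\Phi_2)$ by (12). The second is at most $\sqrt{\Phi_2}$ by Cauchy–Schwarz, and the third is at most $1$.

For the fourth, restrict $\mathcal T$ to the coordinates with $\kappa_i\le1$, where $L=D$. For complex vectors,
$$|\mathcal T[v_1,v_2,v_3]|\le|D^{1/2}v_1|\,|D^{1/2}v_2|\,|D^{-1}v_3|.$$
Let $\nu(s_1,s_2,s_3)$ be the norm of the complex trilinear form $\mathcal T[D^{s_1}\cdot,D^{s_2}\cdot,D^{s_3}\cdot]$. Imaginary powers of $D$ are unitary, so the three-lines theorem shows that $\nu$ is log-convex on $\mathbb R^3$. We have $\nu\le1$ at $(-\frac12,-\frac12,1)$ and, by symmetry, at its permutations. The centroid of these points is $0$, so the fourth summand is at most $1$.

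Thus $|\Phi_3|\lesssim\ell r^{-1}(1+\Phi_2)$. By (8), $|\langle\Phi_3\rangle|\lesssim\ell\mu^{-1/2}(1+a)$.

*The second term.* Split $Z=Z'+Z''$ according to $\xi=(\xi',0)+(0,\xi'')$. Lemma 1(c) gives $\|Z''\|_q\lesssim\sqrt{q\Lambda}$. The variable $Z'$ is centered and affine in $u$, hence log-concave, and
$$\|Z'\|_2\le\|Z\|_2+\|Z''\|_2\lesssim\sqrt{a+\Lambda}.$$
By Theorem 1(b), $\|Z\|_q\lesssim q\sqrt{a+\Lambda}$ for $q\ge2$.

Consequently $V:=Z^2+\Phi_2$ has mean $a$ and satisfies $\|V\|_2\lesssim a+\Lambda\le\Lambda(1+a)$. By (12),
$$|\langle Z^3+3Z\Phi_2\rangle|\le3\langle|Z|V\rangle\lesssim\ell\sqrt{a+\Lambda}\,(1+a).$$
Divide by $\sqrt{\tau\mu}$ and use $\Lambda\le\tau$. $\square$

### 3.2 Upper bounds on the parameter

**Theorem 2.** *There is an admissible scheme such that, on every SQP satisfying Assumption 1, $\nabla^2\eta\succeq C$ and the parameter is $\lesssim\ell^2\Theta$.*

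*Proof.* Use (7). Fix $|\xi|=1$, and put
$$a_k:=\nabla^2\rho_k[\xi,\xi],\qquad \bar a:=\sum_kp_ka_k,\qquad b:=\nabla^2\eta[\xi,\xi]=1+\bar a.$$
For each $k$, either $\tau_k\ge\kappa_1\ge a_k$ or $\tau_k\ge1/p_k$. In both cases $a_k/\tau_k\le b$. Lemma 2 therefore gives
$$|\nabla^3\eta[\xi,\xi,\xi]|\lesssim\ell\mu^{-1/2}\sqrt b\,\sum_kp_k(1+a_k)=\ell\mu^{-1/2}b^{3/2}. \tag{13}$$

Next we bound (10). By Lemma 1(a), $|\partial_r\Phi_1|\le\sqrt{\sigma\Phi_2}$. By Lemma 1(c), the variance of $\partial_r\Phi$ is at most $t\sigma$. By Theorem 1(c), the variance of $\Phi/t$ is at most $m$. Cauchy–Schwarz and (8) now give
$$|\partial_\mu\nabla\rho_k[\xi]|\le(\sqrt{m\tau_k}+\sqrt\sigma)\sqrt{a_k/\mu}.$$
Since $\bar a\le\kappa_1$, we have $\bar a\le\lambda_1b$. Another application of Cauchy–Schwarz, together with (6), yields
$$|\partial_\mu\nabla\eta[\xi]|^2\le2(2m\tau_*+\sigma)\,\bar a/\mu\le4\Theta\,b/\mu.$$

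Finally, replace $\rho(\mu,x)$ by $\rho(M\mu,x)$, where $M$ is a large absolute multiple of $\ell^2$. Then (13) gives (i), Lemma 1(b) gives (ii), and (11) holds with $\theta=4M\Theta$. $\square$

A simpler scheme is available when $W$ is square and nonsingular. With slacks $s=Tx+Wy-h$, the volumetric barrier of [1] is then $V_2=\ln|\det W|-\sum_j\ln s_j$. The associated scheme is
$$\rho(\mu,x)=\min_y\big\{\tfrac12y^THy+d^Ty+\mu c_2V_2(x,y)\big\}. \tag{14}$$

**Proposition 1.** *Let $\kappa>0$ and $p_k=1/K$. Suppose that in every scenario $W$ is nonsingular and $T^TW^{-T}HW^{-1}T\preceq\kappa C$. With $c_2=\min\{\kappa^3,\kappa,K\}$, the scheme (14) satisfies (i), (ii) and (11) with $\theta=n_2\min\{\kappa^4,\kappa,K\}$.*

*Proof.* Condition (ii) is the usual convergence of the logarithmic barrier method. Put $t=c_2\mu$, and move $x$ along a unit vector $\xi$. Let $\dot y$ be the derivative of the minimizer, and let $v_j:=(T\xi+W\dot y)_j/s_j$. Differentiating the optimality condition gives
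$$a=\dot y^TH\dot y+t\sum_jv_j^2,\qquad\nabla^3\rho[\xi,\xi,\xi]=-2t\sum_jv_j^3,\qquad\partial_\mu\nabla\rho[\xi]=-c_2\sum_jv_j.$$
(These differ from the formulas in [1, §2.2]. Those assume that a mixed derivative of $V_2$ vanishes, which fails for $V_2=-\ln(y-x)$.)

The vector $\dot y$ minimizes the expression for $a$. Comparison with $-W^{-1}T\xi$ shows that $a\le\kappa$. With $\bar a$ and $b$ as before,
$$\sum_kp_ka_k^{3/2}\le\min\{\kappa^{3/2},\ \kappa^{1/2}\bar a,\ K^{1/2}\bar a^{3/2}\}\le c_2^{1/2}b^{3/2}.$$
Since $|\nabla^3\rho_k[\xi,\xi,\xi]|\le2t^{-1/2}a_k^{3/2}$, this proves (i). Also
$$|\partial_\mu\nabla\eta[\xi]|^2\le c_2n_2\bar a/\mu\le c_2n_2\min\{1,\kappa\}\,b/\mu,$$
which is (11). $\square$

### 3.3 A lower bound on the parameter

**Theorem 3.** *There is a list of $K$ equally likely scenarios satisfying Assumption 1 on which every admissible scheme has parameter $\gtrsim\Theta$. The scenarios have $H=W=I$, $d=h=0$ and $n_2=m_2\le\operatorname{rank}D$.*

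We prove this through three lemmas. For $B\succ0$ and $w\in\mathbb R^n$, let $z(\mu,w)$ minimize $\eta(\mu,z)+\frac12|z-w|_B^2$. Define $z(0,w)$ in the same way, with $f$ in place of $\eta$. Finite convex functions that converge pointwise converge locally uniformly, so (ii) implies $z(\mu,w)\to z(0,w)$.

We call $\eta$ *$\theta$-close at $\mu$* if
$$|z(\mu,w)-z(0,w)|_B\le\sqrt{\theta\mu}\quad\text{for all }B\succ0\text{ and all }w.$$

**Lemma 3.** *If an admissible scheme has parameter $\theta$ on an SQP, then $\eta$ is $\theta$-close at every $\mu$.*

*Proof.* Put $\dot z:=\partial_\mu z$ and $q:=(\nabla^2\eta[\dot z,\dot z])^{1/2}$. Then $(\nabla^2\eta+B)\dot z=-\partial_\mu\nabla\eta$. By (11),
$$q^2+|\dot z|_B^2\le q\sqrt{\theta/\mu},$$
so $|\dot z|_B\le\frac12\sqrt{\theta/\mu}$. Integrate from $0$ to $\mu$. $\square$

A scenario with $H=W=I$ and $d=h=0$ has $Q(x)=\frac12|(-Tx)_+|^2$. This function is positively homogeneous of degree two. In the next two lemmas we take $c=0$. After substituting $\sqrt\mu\,x$ for $x$ and dividing all functions by $\mu$, we may also take $\mu=1$.

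The first of these lemmas captures the cost of decomposition. A scenario must be smoothed enough for a list in which it is rare. The resulting error is then magnified in a list in which it is common.

**Lemma 4.** *Put $\chi_i:=\min\{\kappa_i,K\}$. Take $K$ equally likely copies of the scenario with $Q(x)=\frac12\sum_i\chi_i(x_i)_+^2$. If an admissible scheme gives an $\eta$ that is $\theta$-close at some $\mu$, then*
$$\theta\gtrsim\Theta_1:=\sum_i\min\{\kappa_i^4,\kappa_i,K\}.$$

*Proof.* Let $\rho$ be the function assigned to this scenario with probability $1/K$. Put
$$E:=\nabla\rho-\nabla Q=\nabla\eta-\nabla f,\qquad B:=I+\operatorname{diag}(\chi_i).$$

*An upper bound on $E$.* Given $x$, set $w:=x+B^{-1}\nabla\eta(x)$ and $\bar x:=z(0,w)$. Then $z(1,w)=x$, so $|x-\bar x|_B\le\sqrt\theta$. Also $\nabla\eta(x)-\nabla f(\bar x)=B(\bar x-x)$. Since $0\preceq\nabla^2f\preceq B$, we have $|\nabla f(x)-\nabla f(\bar x)|_{B^{-1}}\le|x-\bar x|_B$. Therefore
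$$\sum_i\frac{E_i(x)^2}{1+\chi_i}\le4\theta\quad\text{for every }x. \tag{15}$$

*A lower bound on $E$.* Fix $i$ with $\kappa_i>0$, fix all coordinates other than $x_i$, and put $s_i:=\lambda_i/40$. We claim that
$$\max_{x_i\in\{-s_i,0,s_i\}}|E_i(x)|\ge\chi_is_i/8. \tag{16}$$

Let $j:=\min\{K,\lfloor K/\chi_i\rfloor\}$ and $q:=j\chi_i/K$. Then $\lambda_i/2\le q\le1$. Keep $j$ copies of the scenario, and set $T=0$ in the other $K-j$. Up to a constant, the smoothed objective of this new SQP is $\frac12|x|^2+\frac jK\rho$. By (i), its restriction $\psi$ to our line satisfies $|\psi'''|\le2(\psi'')^{3/2}$. Moreover,
$$\psi'(x_i)=x_i+q(x_i)_++\tfrac jKE_i(x).$$

Suppose that (16) fails. Then the last term is smaller than $qs_i/8$ in absolute value at all three points. By the mean value theorem, $\psi''<1+q/4$ somewhere in $(-s_i,0)$, and $\psi''>1+3q/4$ somewhere in $(0,s_i)$.

Hence there is a subinterval on which $\psi''$ rises by $q/2$ while staying at most $7/4$. On this subinterval $|\psi'''|<5$, so $q/2<10s_i=\lambda_i/4$. This contradicts $q\ge\lambda_i/2$ and proves (16).

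*Averaging.* Choose the $x_i$ independently and uniformly from $\{-s_i,0,s_i\}$. By (15) and (16),
$$4\theta\ge\frac1{3\cdot320^2}\sum_i\frac{\chi_i^2\lambda_i^2}{1+\chi_i}\ge\frac{\Theta_1}{6\cdot320^2}.\qquad\square$$

For small eigenvalues, Lemma 4 gives $\kappa_i^4$ where we need $\lambda_1\kappa_i^3$. We gain the difference by letting the first coordinate move all the other kinks.

**Lemma 5.** *Suppose that $S:=\sum_{i\ge2}\lambda_i^3>0$, and put $b_i:=\lambda_i\sqrt{\lambda_1/S}$. Take $K$ equally likely copies of the scenario with*
$$Q(x)=\tfrac14\sum_{i\ge2}\lambda_i(x_i+b_ix_1)_+^2 .$$
*Then Assumption 1 holds. If an admissible scheme gives an $\eta$ that is $\theta$-close at some $\mu$, then $\theta\gtrsim\Theta_2:=\lambda_1S$.*

*Proof.* Since $\sum_{i\ge2}\lambda_ib_i^2=\lambda_1$,
$$|T\xi|^2=\tfrac12\sum_{i\ge2}\lambda_i(\xi_i+b_i\xi_1)^2\le\sum_{i\ge1}\lambda_i\xi_i^2 .$$
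This gives Assumption 1. It also shows that $\sqrt Q$ is $2^{-1/2}$-Lipschitz.

*Passing to envelopes.* Take $B=I$, and let
$$G(w):=\min_z\{\eta(z)+\tfrac12|z-w|^2\}.$$
Define $G_0$ in the same way from $f$. Since $\nabla G(w)=w-z(1,w)$, and likewise for $G_0$, the difference $G-G_0$ is $\sqrt\theta$-Lipschitz.

Let $N$ be the Hessian of $\eta$ at $z(1,w)$. Then $\nabla^2G=I-(I+N)^{-1}$, and
$$\nabla^3G[\xi,\xi,\xi]=\nabla^3\eta[v,v,v],\qquad v:=(I+N)^{-1}\xi.$$
As $v^TNv\le|\xi|^2/4$, condition (i) bounds this derivative by $|\xi|^3/4$ in absolute value.

Put $P(x):=G(2x)-|x|^2$ and
$$P_0(x):=G_0(2x)-|x|^2=\min_z\{Q(z)+|z-x|^2\}.$$
Then
$$|\nabla^3P[\xi,\xi,\xi]|\le2|\xi|^3,\qquad P-P_0\text{ is }2\sqrt\theta\text{-Lipschitz},\qquad\tfrac23Q\le P_0\le Q. \tag{17}$$
The lower bound on $P_0$ follows from $\sqrt{Q(x)}\le\sqrt{Q(z)}+2^{-1/2}|z-x|$ and Cauchy–Schwarz.

*A test functional.* Let $\alpha:=1/160$. Let $\omega_2,\dots,\omega_n$ be independent, equal to $3$ with probability $\frac14$ and to $-1$ otherwise. Thus
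$$\mathbb E\omega_i=0,\qquad\mathbb E(\omega_i)_+^2=\tfrac94,\qquad\mathbb E(-\omega_i)_+^2=\tfrac34,\qquad\mathbb E|\omega_i|^3=\tfrac{15}2 .$$
Put $X:=\alpha(0,\lambda_2\omega_2,\dots,\lambda_n\omega_n)$ and $g:=(3\alpha\sqrt{S/\lambda_1},0,\dots,0)$. For a function $\varphi$ define
$$\Delta(\varphi):=\mathbb E\big[\varphi(X)-\varphi(X-g)-\varphi(-X)+\varphi(-X-g)\big].$$
Since $b_ig_1=3\alpha\lambda_i\ge|X_i|$, we have $Q(\pm X-g)=0$. By (17),
$$\Delta(P_0)\ge\tfrac14\alpha^2S\big(\tfrac23\cdot\tfrac94-\tfrac34\big)=\tfrac3{16}\alpha^2S .$$

To bound $\Delta(P)$, change $X$ into $-X$ one coordinate at a time. The variables $X_i$ and $-X_i$ have the same first two moments. By Taylor's formula and (17), the $i$th change alters the expectation of $P$, or of any translate of $P$, by at most $\frac23\mathbb E|X_i|^3=5\alpha^3\lambda_i^3$. Hence
$$|\Delta(P)|\le10\alpha^3S=\tfrac1{16}\alpha^2S.$$
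The Lipschitz bound in (17) now gives
$$\tfrac18\alpha^2S\le|\Delta(P-P_0)|\le4\sqrt\theta\,|g|=12\alpha\sqrt{\theta S/\lambda_1}.$$
So $\theta\ge(\alpha/96)^2\lambda_1S$. $\square$

*Proof of Theorem 3.* The terms of $\Theta$ with $i=1$ or $\kappa_i>1$ equal the corresponding terms of $\Theta_1$. The other terms sum to at most $\Theta_2$, where $\Theta_2:=0$ if $S=0$. Hence $\Theta\le\Theta_1+\Theta_2$.

Take the list of Lemma 4 if $\Theta_1\ge\Theta_2$, and that of Lemma 5 otherwise, omitting zero rows of $T$. Inequality (11) does not involve $c$, so Lemma 3 completes the proof. $\square$

When $D$ has $n_2$ eigenvalues equal to $\kappa$ and the rest zero, the proof of Lemma 4 uses only SQPs covered by Proposition 1. So for $n_2\le n$, the parameter in Proposition 1 is optimal up to an absolute constant, even among schemes designed only for those SQPs.

## 4 A Class of Short-Step Decomposition Algorithms

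Let $\delta(\mu,x)$ be the least number such that
$$|\nabla\eta[\xi]|\le\delta(\mu,x)\,\big(\mu\nabla^2\eta[\xi,\xi]\big)^{1/2}\quad\text{for all }\xi.$$
This is the proximity measure used in [1]. Each admissible scheme with $\nabla^2\eta\succ0$ gives a version of the short-step algorithm of that paper.

**Algorithm 1.** The input is $\gamma\in(0,1)$, $\beta>0$, $\mu^0>\epsilon>0$, and a point $x^0$ with $\delta(\mu^0,x^0)\le\beta$. Set $x:=x^0$ and $\mu:=\mu^0$. While $\mu\ge\epsilon$:

1. Set $\mu:=\gamma\mu$.
2. For $k=1,\dots,K$, evaluate $\nabla\rho_k(\mu,x)$ and $\nabla^2\rho_k(\mu,x)$.
3. Set $x:=x-[\nabla^2\eta(\mu,x)]^{-1}\nabla\eta(\mu,x)$.

We use two standard facts [13, Theorems 4.1.13 and 4.1.14]. Suppose that a function on $\mathbb R^n$ satisfies the inequality in (i), has positive definite Hessian $N$ at $x$, and has proximity $\delta<1$ there. Then its minimizer $\bar x$, and the proximity $\delta^+$ after one Newton step, satisfy
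$$|x-\bar x|_N\le\sqrt\mu\,\frac\delta{1-\delta},\qquad\delta^+\le\Big(\frac\delta{1-\delta}\Big)^2. \tag{18}$$

## 5 Complexity Analysis

### 5.1 An upper bound for short steps

**Theorem 4.** *Let Assumption 1 hold, and use the scheme of Theorem 2 with its parameter $\theta$. Put $\beta=(2-\sqrt3)/2$ and $\gamma=1-10^{-4}/\sqrt{1+\theta}$. Then Algorithm 1 has $\delta\le\beta$ after every iteration, and stops after*
$$O\big(1+(1+\ell\sqrt\Theta)\ln(\mu^0/\epsilon)\big)$$
*iterations. Its output satisfies $|x-x^*|_C\le(1+2\sqrt\theta)\sqrt\epsilon$, where $x^*$ solves (1).*

*Proof.* Suppose that $\delta(\mu,x)\le\beta$. Fix $\xi$ with $\nabla^2\eta(\mu,x)[\xi,\xi]=\mu$. For $\nu\in[\gamma\mu,\mu]$ put
$$\phi_\nu(s):=\nabla\eta(\nu,x+s\xi)[\xi]/\mu.$$
Then $\phi_\mu'(0)=1$ and $|\phi_\mu(0)|\le\beta$. Conditions (i) and (11) give
$$|\phi_\nu''|\le3(\phi_\nu')^{3/2},\qquad|\partial_\nu\phi_\nu|\le\sqrt{2\theta\phi_\nu'}\,/\mu .$$

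Decrease $\nu$ from $\mu$. As long as $\phi_\nu'(0)\le2$, the first inequality gives $\phi_\nu'\le4$ and $|\phi_\nu''|\le24$ on $[0,\frac1{12}]$. The second then gives $|\phi_\nu-\phi_\mu|\le3\cdot10^{-4}$ on that interval. Taylor's formula with $s=1/200$ yields
$$|\phi_\nu'(0)-1|\le6\cdot10^{-4}/s+24s<\tfrac14 .$$
By continuity, these estimates hold down to $\nu=\gamma\mu$. Since $\xi$ was arbitrary,
$$\delta(\gamma\mu,x)\le\frac{\beta+3\cdot10^{-4}}{\sqrt{3\gamma/4}}\le2\beta.$$
By (18), one Newton step restores $\delta\le(2\beta/(1-2\beta))^2=\beta$. The iteration count follows from the value of $\gamma$.

Let $x(\mu)$ minimize $\eta(\mu,\cdot)$. From (11) and $\nabla^2\eta\succeq C$ we get $|\partial_\mu x(\mu)|_C\le\sqrt{\theta/\mu}$. Hence $|x(\mu)-x^*|_C\le2\sqrt{\theta\mu}$. Finally, (18) gives $|x-x(\mu)|_C\le\sqrt\mu$. $\square$

### 5.2 A lower bound for short steps

One might hope to justify a smaller $\gamma$ without using (11). The next theorem assumes only that an exactly centered point stays within proximity $\frac12$ after each update of $\mu$. The short-step analysis in [1, §5.1] requires more than this.

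**Theorem 5.** *Apply any admissible scheme to the scenarios of Theorem 3. Fix $\mu^0>0$ and $\gamma\in(0,1)$, and put $\mu^i:=\gamma^i\mu^0$. Suppose that for every cost vector $c$, every $i\ge0$ and every $x$,*
$$\delta(\mu^i,x)=0\quad\Longrightarrow\quad\delta(\mu^{i+1},x)\le\tfrac12 .$$
*Then $\ln(1/\gamma)\lesssim\Theta^{-1/2}$. Consequently, Algorithm 1 with this $\gamma$ performs $\Omega(\sqrt\Theta\,\ln(\mu^0/\epsilon))$ iterations.*

*Proof.* Take $c=0$, fix $B$ and $w$, and let $z^i:=z(\mu^i,w)$. The point $z^i$ is exactly centered at $\mu^i$ for the cost vector $B(z^i-w)$. Apply the hypothesis to that cost vector.

Adding $B$ to the Hessian can only reduce the proximity. So the function $\eta(\mu^{i+1},\cdot)+\frac12|\cdot-w|_B^2$ has proximity at most $\frac12$ at $z^i$. This function satisfies the inequality in (i), and (18) gives
$$|z^{i+1}-z^i|_B\le\sqrt{\mu^{i+1}}.$$
Summing over $i$,
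$$|z(\mu^0,w)-z(0,w)|_B\le\frac{\sqrt{\mu^0}}{\gamma^{-1/2}-1}\le\frac{2\sqrt{\mu^0}}{\ln(1/\gamma)} .$$
Thus $\eta$ is $\theta$-close at $\mu^0$ with $\theta=4/\ln^2(1/\gamma)$. Lemma 4 or Lemma 5 gives $\theta\gtrsim\Theta$. $\square$

## 6 Concluding Remarks

For SQPs with smooth recourse and no first-stage constraints, we have determined the best parameter of a decomposition scheme up to the factor $\ell^2$. The bounds also measure the cost of decomposition itself. The expected recourse is the recourse function of one large scenario, so a rule that sees all scenarios at once is governed by the case $K=1$. For $D=\kappa C$ with $\kappa\ge1$, smoothing the scenarios separately therefore multiplies the best parameter by a factor of order $\min\{\kappa,K\}$.

The lower bounds concern the parameter and short steps. They do not restrict long-step or first-order methods, and the latter are fast when $\kappa_1$ is bounded. We make no claim about the cost of evaluating the integrals in (7), whereas (14) needs only the usual second-stage solves.

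Two questions remain. We do not know whether $\ell^2$ can be removed for every spectrum. Also, Lemma 4 uses the fact that equal scenarios receive equal treatment, so it does not cover rules that depend on a scenario's position in the list or on independent random choices.
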